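# Rigid Transformation Synchronization on Graphs via Dimension-Free Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a method for turning synchronized local transformations back into rigid motions. Huang, Yang, Vouga, and Huang regularize rigid motions on a graph with a convex objective whose minimizer is in general only affine. We ask how much that objective must increase when rigidity is restored. Taking the nearest rotation at each vertex can increase it by a factor proportional to the number of vertices. We show that a factor of 2.21 suffices in 3D on every graph, and that 1.38 does not. Our main result is that this price stays below 4.5 in every dimension. The proof constructs an explicit random map from d × d matrices to SO(d) that fixes all rotations and stretches each distance by at most 4.38 in expectation. In particular, Banach-valued Lipschitz maps on SO(d) extend to all matrices with constant loss, where general extension theorems lose a factor of order d.

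## 1 Introduction

We introduce a rounding scheme that converts affine transformations on the vertices of a graph into rigid motions. It leaves rigid inputs unchanged and preserves smoothness along every edge, in expectation, up to a constant factor. It needs one singular value decomposition and at most one matrix inversion per vertex.

The question comes from the correspondence method of Huang et al. [1]. They attach a rigid motion to each point of a human scan, encode it as a vector in $\mathbb R^{12}$, and regularize these vectors with a sum of unsquared distances. The motivation is that bodies move almost rigidly, yet the optimization ranges over all of $\mathbb R^{12}$. Their analysis concerns recovery under a noise model. It leaves open whether the objective can gain a great deal by shrinking and shearing the body.

The obvious repair is to project each matrix onto SO(3). This projection is discontinuous, and it can tear apart neighbors that the optimization has nearly merged. No continuous repair fixes all rotations either, because SO(3) is not contractible. We therefore place the tears at random. In 3D this alone gives a small constant. In dimension $d$, however, a tear between unrelated rotations has size about $\sqrt{2d}$.

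Our key idea is to make the tears small. We let each matrix act on one shared random orthogonal matrix by a *Möbius transformation*. The resulting map is continuous and has bounded stretch in mean square. It moves each rotation by only $O(1)$, although the group has diameter of order $\sqrt d$. Switching between this map and the nearest rotation thus has bounded cost.

The worst-case ratio between the rigid and relaxed optima turns out to lie between 1.38 and 2.21 in 3D, and between $\sqrt2-o(1)$ and 4.5 as $d$ grows.

## 2 Related Work

We group earlier work by the kind of guarantee it provides.

**Manifold-valued total variation.** The objective of [1] is a network lasso [2]. Constrained objectives of this kind have been treated by lifting [3], proximal iterations [4], and convex relaxations [5, 6, 7]. Discretized versions are NP-hard already for cyclic data [8]. Relaxations are known to be tight on trees [5] and for binary signals [7]. We are not aware of an explicit approximation ratio for rotations on arbitrary graphs. Ours holds for the simplest relaxation, which just drops the constraint.

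**Randomized rounding.** Shared random thresholds are standard in metric labeling and 0-extension [9, 10], and our switching module borrows this device. Those algorithms work with finite label sets, and for general metrics their ratios grow with the number of labels. Our labels form a group of unbounded dimension.

**Lipschitz extension.** Hardt and Lin [11] average shifted projections onto a manifold, with constants that depend on the manifold. Lee and Naor [12] use random partitions to extend Banach-valued Lipschitz maps from any subset of Euclidean $\mathbb R^N$ with loss $O(\sqrt N)$. For SO(d) this is $O(d)$, the best earlier bound we know of. Some subsets require loss $\Omega(N^{1/4})$ [13], so no theorem about arbitrary subsets can give our constant bound.

**Matrix Möbius transformations.** These maps are classical [14], as is their description by Schur complements of unitary matrices [15] and by the Halmos dilation [16]. Averages of determinants involving a Haar matrix are studied in [17, 18]. Our Lemma 1 is an identity of that type, for which we include an elementary proof. Our contribution is the use of these maps for rounding and the dimension-free bound on their derivative.

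## 3 Approach

Section 3.1 defines the price of rigidity and states the main theorem. Sections 3.2 to 3.4 describe the three modules of the rounding scheme.

### 3.1 Problem Statement and Approach Overview

**Problem statement.** Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ is the operator norm. Fix $\alpha>0$. An affine map $p\mapsto Xp+t$ of $\mathbb R^d$ is encoded as $v=[\alpha\,\mathrm{vec}(X);t]$, and is *rigid* if $X\in SO(d)$. An instance consists of a graph with $n$ vertices and edge set $\mathcal E$, nonnegative weights $w_i,w_{ij}$, and rigid inputs $v_i^{in}$. Its objective is

$$f(v)=\sum_{i=1}^n w_i\|v_i-v_i^{in}\|+\sum_{(i,j)\in\mathcal E}w_{ij}\|v_i-v_j\|. \tag{1}$$

For $d=3$ this is Equation (3) of [1]. The *price of rigidity* $\Gamma_d$ is the least constant such that every instance satisfies

$$\min_{v\text{ rigid}}f(v)\le\Gamma_d\min_v f(v).$$

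**Approach overview.** We draw one random map and apply it at all vertices. The map combines a projection module, which is exact on rotations, with a Möbius module, which is stable everywhere. A switching module chooses between them.

**Theorem 1.** *There is a random map $\mathcal R:\mathbb R^{d\times d}\to SO(d)$ that fixes every element of $SO(d)$ and satisfies*

$$\mathbb E\|\mathcal R(X)-\mathcal R(Y)\|\le c_d\|X-Y\|\qquad\text{for all }X,Y. \tag{2}$$

*One can take $c_d=4.38$ for every $d$, and $c_3=\sqrt{1+256/(9\pi^2)}<1.971$.*

*Proof:* See Section C of the supplemental material. $\square$

**Corollary 1.** *Given any $v$, let $\hat v_i=[\alpha\,\mathrm{vec}(\mathcal R(X_i));t_i]$. Then $\hat v$ is rigid and*

$$\mathbb E f(\hat v)\le\sqrt{1+c_d^2}\;f(v).$$

*Hence $\Gamma_3<2.21$, and $\Gamma_d<4.5$ for every $d$.*

*Proof.* By (2) and Cauchy–Schwarz,

$$\mathbb E\|\hat v_i-\hat v_j\|\le c_d\,\alpha\|X_i-X_j\|+\|t_i-t_j\|\le\sqrt{1+c_d^2}\,\|v_i-v_j\|.$$

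The vertex terms obey the same bound, because rounding fixes $v_i^{in}$. $\square$

Here $v$ need not be optimal, so the corollary also covers the output of a learned synchronization module.

**Corollary 2.** *Every 1-Lipschitz map $h$ from $SO(d)$ to a Banach space has a 4.38-Lipschitz extension to $\mathbb R^{d\times d}$.*

*Proof.* Take $X\mapsto\mathbb E\,h(\mathcal R(X))$. $\square$

### 3.2 Projection Module

Every matrix has a signed singular value decomposition

$$X=P\,\mathrm{diag}(\sigma)\,Q^T,\qquad P,Q\in SO(d),\qquad \sigma_1\ge\dots\ge\sigma_{d-1}\ge|\sigma_d|.$$

The vector $\sigma=\sigma(X)$ lists the singular values, with the sign of $\det X$ on the last one. It depends continuously on $X$. Define

$$\Pi(X)=PQ^T,\qquad g(X)=\frac{\sigma_{d-1}+\sigma_d}2,\qquad \delta(X)=\Big(\sum_i(1-\sigma_i)^2\Big)^{1/2}.$$

As is well known, $\Pi(X)$ is a nearest rotation, at distance $\delta(X)$, and it is unique when the gap $g(X)$ is positive (see Lemma 3). Its sensitivity to $X$ grows like $1/g(X)$.

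### 3.3 Möbius Module

This module has a parameter $\gamma\in(0,d)$. Let $s=1-\gamma/d$ and $\omega=\arcsin s$.

**Contraction sub-module.** Let $\vartheta_i$ be $\frac\pi2\sigma_i$ clipped to $[-\omega,\omega]$, and set

$$A=P\,\mathrm{diag}(\sin\vartheta_i)\,Q^T.$$

Then $\|A\|_{op}\le s<1$.

**Rotation sub-module.** Draw $U$ from the Haar measure on $O(d)$, once for all inputs. Let $\Lambda=\mathrm{diag}(1,\dots,1,\det U)$, and output

$$\Psi(X)=\Big[A+(I-AA^T)^{1/2}\,(U+A^T)^{-1}\,(I-A^TA)^{1/2}\Big]\Lambda. \tag{3}$$

**Theorem 2.** *Every realization of $\Psi$ is a Lipschitz map into $SO(d)$. With $L_\gamma=\frac{\pi}{\sqrt2}\sqrt{1+1/\gamma}$, all $X,Y$ satisfy*

$$\mathbb E\|\Psi(X)-\Psi(Y)\|^2\le L_\gamma^2\,\|X-Y\|^2, \tag{4}$$

$$\mathbb E\|\Psi(X)-\Pi(X)\|^2\le 4+2\gamma+\frac{\pi^2}4\,\delta(X)^2. \tag{5}$$

*Proof:* See Section B of the supplemental material. $\square$

This module can be used alone when a continuous layer is needed. Let $\tilde v$ be $v$ rounded with $\Psi$. Applying (4) to every term of (1) and (5) to the inputs gives

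$$\mathbb E f(\tilde v)\le L_\gamma f(v)+\alpha\sqrt{4+2\gamma}\,\sum_iw_i.$$

### 3.4 Switching Module

Draw $\xi$ uniformly from $(0,1)$, independently of $U$ and again once for all inputs. Set

$$\mathcal R(X)=\begin{cases}\Pi(X)&\text{if }\xi<\phi(X),\\ \Psi(X)&\text{otherwise.}\end{cases} \tag{6}$$

**General design.** We use (3) with $\gamma=1$, and $\phi(X)=\max(0,\,1-\delta(X)/\sqrt2)^2$.

**Design for 3D.** Since SO(3) has small diameter, a simpler choice does better. We replace $\Psi$ by a constant map whose value is Haar distributed on $SO(3)$, and take $\phi(X)=\min(1,g(X))$.

In both designs $\phi=1$ on $SO(d)$, so $\mathcal R$ fixes every rotation.

## 4 Analysis of Results

We now compare our scheme with a lower bound and with simpler alternatives. The propositions are proved in Section D. Write $\mu_d=\mathbb E\|V-I\|$ for $V$ Haar distributed on $SO(d)$.

**Lower bound.** Some loss is unavoidable for any rounding method.

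**Proposition 1.** *We have $\Gamma_d\ge\mu_d/\sqrt d$. Moreover, $\mu_3=16\sqrt2/(3\pi)$, and $\mu_d\ge\sqrt{2d}\,\big(1-\frac1{2d^2}\big)$ for $d\ge3$. In particular, $\Gamma_3>1.38$.*

**Baseline comparison.** The projection module alone has no constant guarantee, even when applied to the exact minimizer.

**Proposition 2.** *For $d=3$ and all large $n$, there is an instance on $n$ vertices whose minimizer $v^\star$ is unique and has $f(v^\star)=O(1)$, while replacing each of its matrices by the unique nearest rotation gives objective value $\Omega(n)$.*

**Ablation study.** The Möbius module is what removes the dependence on $d$. Suppose the 3D design is used in dimension $d$. The matrices $I$ and $\mathrm{diag}(1,\dots,1,0,0)$ are at distance $\sqrt2$, and their images are at expected distance $\mu_d$. The stretch is then at least of order $\sqrt d$.

**Comparison with unitary matrices.** Theorem 2 depends on the matrices being real. No construction achieves its complex analogue.

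**Proposition 3.** *Let $\Psi:\mathbb C^{d\times d}\to U(d)$ be a random Lipschitz map. Suppose $\mathbb E\|\Psi(X)-\Psi(Y)\|^2\le L^2\|X-Y\|^2$ for all $X,Y$, and $\mathbb E\|\Psi(V)-V\|^2\le\eta^2$ for all unitary $V$. Then $(L+1)\eta\ge\sqrt d$.*

## 5 Conclusions

We showed that dropping rigidity from the synchronization objective of [1] changes its optimum by at most a universal factor, and that an explicit random map restores rigidity at this cost. The projection module keeps rigid inputs in place, and the Möbius module keeps the unavoidable tears small. We have not determined the exact value of $\Gamma_3$ or of $\sup_d\Gamma_d$. Our guarantees concern the objective (1), and we have not measured the effect of rounding on correspondence benchmarks.

# Supplemental Material

## A Overview of Supplemental Material

Section B analyzes the Möbius module and proves Theorem 2. Section C analyzes the switch and proves Theorem 1. Section D proves Propositions 1 to 3, without using either theorem.

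## B Proof of the Möbius Bounds

Section B.1 establishes two lemmas, and Section B.2 applies them to (3).

### B.1 Useful Lemmas

We start with the first two moments of a random resolvent.

**Lemma 1.** *Let $U$ be Haar distributed on $O(d)$, let $\|T\|_{op}<1$, and put $K=(U+T)^{-1}$. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and put $q=1-\|Tu\|^2$. For every matrix $H$ and every skew-symmetric matrix $\Xi$,*

$$\mathbb E\,\mathrm{tr}(KH)=-\mathbb E\,\frac{\langle Tu,Hu\rangle}{q},\qquad \mathbb E\,\mathrm{tr}(KHKH)\ge0,\qquad \mathbb E\,[K\Xi K^T]=0. \tag{7}$$

*Proof.* We first show that for every matrix $T'$,

$$\mathbb E\,\frac{\det(U+T')}{\det(U+T)}=\mathbb E\,\frac{1-\langle Tu,T'u\rangle}{q}. \tag{8}$$

For invertible $M$, computing the volume of $\{x:\|Mx\|\le1\}$ in polar coordinates gives $1/|\det M|=\mathbb E\|Mu\|^{-d}$. Also $\det(I+U^TT)>0$, since $\|T\|_{op}<1$. Taking $u$ independent of $U$, the left side of (8) therefore equals

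$$\mathbb E\big[\det(I+U^TT')\,\|Uu+Tu\|^{-d}\big].$$

Condition on $u$ and $y=Uu$, and complete $u$ to an orthonormal basis. The conditional law of $U$ is invariant under $U\mapsto US$, where $S$ is diagonal in this basis, has entries $\pm1$, and fixes $u$. Expand $\det(I+SU^TT')$ as a sum of principal minors and average over $S$. Only the empty minor and the $1\times1$ minor at $u$ survive, so

$$\mathbb E\big[\det(I+U^TT')\mid u,y\big]=1+\langle y,T'u\rangle.$$

Given $u$, the vector $y$ is uniform on the sphere. For an affine function $h$ and $\|x\|<1$, the Poisson formula for the ball reads

$$\mathbb E\big[h(y)\|y-x\|^{-d}\big]=\frac{h(x)}{1-\|x\|^2}.$$

Taking $x=-Tu$ proves (8).

Differentiating (8) in $T'$ at $T'=T$ gives the first claim of (7). Equivalently, $\mathbb EK=-\mathbb E[u(Tu)^T/q]$. Differentiating this identity in $T$ along $H$ gives

$$\mathbb E[KHK]=\mathbb E\Big[\frac{u(Hu)^T}{q}+\frac{2\langle Tu,Hu\rangle\,u(Tu)^T}{q^2}\Big]. \tag{9}$$

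Both differentiations are valid because the integrands are smooth and the domains of integration are compact. By (9),

$$\mathbb E\,\mathrm{tr}(KHKH)=\mathbb E\Big[\frac{\|Hu\|^2}q+\frac{2\langle Tu,Hu\rangle^2}{q^2}\Big]\ge0.$$

Finally, taking $H=e_je_k^T$ in (9) gives

$$\mathbb E[K_{ij}K_{kl}]=\mathbb E\Big[u_iu_k\Big(\frac{I_{jl}}q+\frac{2(Tu)_j(Tu)_l}{q^2}\Big)\Big].$$

This is symmetric in $j$ and $l$, so its contraction with $\Xi_{jl}$ vanishes. $\square$

The next lemma shows that a random Schur complement barely increases the speed of a curve of orthogonal matrices.

**Lemma 2.** *Let $G=\begin{pmatrix}A&B\\C&T\end{pmatrix}$ be a smooth deterministic curve in $O(2d)$, with $d\times d$ blocks and $\|T\|_{op}\le s<1$. Let $U$ and $K$ be as in Lemma 1. Then $\Phi=A-BKC$ is orthogonal, and*

$$\mathbb E\|\dot\Phi\|^2\le\|\dot G\|^2+\frac{2s}{d(1-s^2)}\Big(\|\dot B\|^2+\|\dot C\|^2+2\|\dot T\|^2\Big). \tag{10}$$

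*Proof.* Put $F=-KC$ and $W=\begin{pmatrix}I\\F\end{pmatrix}$. Since $C+TF=-UF$,

$$GW=\begin{pmatrix}\Phi\\-UF\end{pmatrix}. \tag{11}$$

The Gram matrices of the two sides are $I+F^TF$ and $\Phi^T\Phi+F^TF$, so $\Phi$ is orthogonal. Now differentiate (11) and multiply on the left by $(GW)^T$. The term $F^T\dot F$ appears on both sides and cancels, leaving

$$\Phi^T\dot\Phi=W^T\Omega W,\qquad \Omega=G^T\dot G=-\Omega^T.$$

We next write $WW^T$ as an affine function of $K$. We have $CC^T=I-TT^T$, and $KK^T=(KU)(KU)^T$ with $KU=I-KT$. Hence

$$FF^T=KK^T-KT(KT)^T=I-KT-(KT)^T.$$

With $J=\begin{pmatrix}0\\I\end{pmatrix}$ and $N=JKJ^TG=\begin{pmatrix}0&0\\KC&KT\end{pmatrix}$, it follows that $WW^T=I-N-N^T$. Therefore

$$\begin{aligned}\|\dot\Phi\|^2&=-\mathrm{tr}\big((\Omega WW^T)^2\big)\\&=\|\dot G\|^2+4\,\mathrm{tr}(\Omega^2N)-2\,\mathrm{tr}(\Omega N\Omega N)-2\,\mathrm{tr}(\Omega N\Omega N^T).\end{aligned} \tag{12}$$

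We apply (7) to the three traces, starting from the last. The matrix $\Xi=J^TG\Omega G^TJ$ is skew-symmetric and $N\Omega N^T=JK\Xi K^TJ^T$, so the last trace has mean zero. Since $J^TG\Omega J=\dot T$, the middle trace equals $\mathrm{tr}(K\dot TK\dot T)$ and has nonnegative mean. Thus both terms quadratic in $K$ can be discarded.

The first trace equals $\mathrm{tr}(KH)$ with $H=J^T\dot GG^T\dot GJ$. Using $q\ge1-s^2$, Cauchy–Schwarz, and $\mathbb E[uu^T]=I/d$, we obtain

$$4\,\mathbb E\,\mathrm{tr}(\Omega^2N)\le\frac{4\,\mathbb E\big[\|\dot G^TJTu\|\,\|\dot GJu\|\big]}{1-s^2}\le\frac{4s\,\|\dot G^TJ\|\,\|\dot GJ\|}{d(1-s^2)}.$$

Here $\|\dot G^TJ\|^2=\|\dot C\|^2+\|\dot T\|^2$ and $\|\dot GJ\|^2=\|\dot B\|^2+\|\dot T\|^2$. The inequality $2ab\le a^2+b^2$ now gives (10). $\square$

### B.2 Completing the Proof

**Dilation.** The matrix $Z(X)=P\,\mathrm{diag}(\vartheta)Q^T$ is the Euclidean projection of $\frac\pi2X$ onto the convex set $\mathcal B=\{Z:\|Z\|_{op}\le\omega\}$. Hence

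$$\|Z(X)-Z(Y)\|\le\tfrac\pi2\|X-Y\|. \tag{13}$$

For $Z=P\,\mathrm{diag}(\vartheta)Q^T\in\mathcal B$, define

$$G(Z)=\exp\begin{pmatrix}0&Z\\-Z^T&0\end{pmatrix}\begin{pmatrix}0&-I\\I&0\end{pmatrix}=\begin{pmatrix}P\sin\vartheta\,Q^T&-P\cos\vartheta\,P^T\\Q\cos\vartheta\,Q^T&Q\sin\vartheta\,P^T\end{pmatrix},$$

where $\sin\vartheta$ and $\cos\vartheta$ are diagonal matrices. This matrix is orthogonal, and its blocks satisfy $T=A^T$ and $\|T\|_{op}\le s$. Its Schur complement $\Phi(Z)$ from Lemma 2 is the bracket in (3).

The map $\Phi$ is smooth on $\mathcal B$, takes values in $O(d)$, and has $\Phi(0)=U^T$. By connectedness, $\det\Phi=\det U$ throughout $\mathcal B$. So $\Psi(X)=\Phi(Z(X))\Lambda$ is a Lipschitz map into $SO(d)$.

**Proof of (4).** Let $Z$ move along the segment from $Z(X)$ to $Z(Y)$ in unit time. For a curve $\Xi$ of skew-symmetric matrices, the derivative of $e^{\Xi}$ is $\int_0^1e^{r\Xi}\dot\Xi e^{(1-r)\Xi}dr$, which has norm at most $\|\dot\Xi\|$. Thus $\|\dot G\|^2\le2\|\dot Z\|^2$.

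Since $\|\dot A\|=\|\dot T\|$, the sum in parentheses in (10) equals $\|\dot G\|^2$. Moreover,

$$\frac{2s}{d(1-s^2)}=\frac1\gamma\cdot\frac{2s}{1+s}\le\frac1\gamma.$$

Together with (13), these bounds give $\mathbb E\|\dot\Phi\|^2\le L_\gamma^2\|X-Y\|^2$ along the segment. As $\|\Psi(X)-\Psi(Y)\|^2\le\int_0^1\|\dot\Phi\|^2$, we obtain (4).

**Proof of (5).** Let $R=PQ^T$ and $\tilde u=P^Tu$. We have

$$\mathrm{tr}(R^T\Phi)=\sum_i\sin\vartheta_i+\mathrm{tr}(KH),\qquad H=-CR^TB=Q\cos^2\!\vartheta\,P^T.$$

By (7),

$$\mathbb E\,\mathrm{tr}(KH)=-\mathbb E\,\frac{\sum_i\sin\vartheta_i\cos^2\!\vartheta_i\,\tilde u_i^2}{\sum_i\cos^2\!\vartheta_i\,\tilde u_i^2}\ge-1.$$

Multiplying $R^T\Phi$ by $\Lambda$ changes its trace by at most 2, and $\Lambda=I$ with probability $1/2$. Therefore

$$\mathbb E\|\Psi(X)-R\|^2=2d-2\,\mathbb E\,\mathrm{tr}(R^T\Phi\Lambda)\le4+2\sum_i(1-\sin\vartheta_i).$$

If $\frac\pi2\sigma_i\ge\omega$, then $1-\sin\vartheta_i=\gamma/d$. Otherwise $0\le\frac\pi2-\vartheta_i\le\frac\pi2(1-\sigma_i)$, and so

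$$1-\sin\vartheta_i=1-\cos\big(\tfrac\pi2-\vartheta_i\big)\le\tfrac{\pi^2}8(1-\sigma_i)^2.$$

Summing over $i$ proves (5). $\square$

## C Proof of the Rounding Guarantee

### C.1 Useful Lemmas

We need two standard perturbation facts about the nearest rotation, which we prove for completeness.

**Lemma 3.** *For every $X$ and every $R\in SO(d)$,*

$$\langle X,\Pi(X)-R\rangle\ge\tfrac12\,g(X)\,\|\Pi(X)-R\|^2.$$

*Proof.* We may assume $P=Q=I$. Let $a_i=1-R_{ii}\ge0$. These are the diagonal entries of the positive semidefinite matrix $I-\frac12(R+R^T)$. Its nonzero eigenvalues have even multiplicity, because $R$ is a rotation. Each diagonal entry is therefore at most half the trace, so $a_d\le\sum_{i<d}a_i$. It follows that

$$\sum_i\sigma_ia_i\ge\sigma_{d-1}\sum_{i<d}a_i+\sigma_da_d\ge g(X)\sum_ia_i=\tfrac12g(X)\|I-R\|^2.\qquad\square$$

The second fact is that $\Pi$ and $\sigma$ respond to orthogonal components of a perturbation.

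**Lemma 4.** *Let $Y=X+\epsilon H$ with $\epsilon\downarrow0$. Suppose $g(X)>0$, and let $H_s$ and $H_a$ be the symmetric and skew-symmetric parts of $\Pi(X)^TH$. Then*

$$\|\Pi(Y)-\Pi(X)\|\le\frac{\epsilon\|H_a\|}{g(X)}+o(\epsilon),\qquad\|\sigma(Y)-\sigma(X)\|\le\epsilon\|H_s\|+o(\epsilon). \tag{14}$$

*If instead $g(X)=0$, then $g(Y)\le\epsilon\|H\|/\sqrt2$.*

*Proof.* Suppose $g(X)>0$. We may assume $\Pi(X)=I$, so that $X$ is symmetric with eigenvalues $\sigma(X)$. Let $\Delta=\Pi(Y)-I$. Applying Lemma 3 at $X$ and at $Y$ and adding gives

$$\tfrac12\big(g(X)+g(Y)\big)\|\Delta\|^2\le\epsilon\langle H,\Delta\rangle.$$

The symmetric part of $\Delta$ is $-\frac12\Delta^T\Delta$. The right side is thus at most $\epsilon\|H_a\|\|\Delta\|+\frac\epsilon2\|H_s\|\|\Delta\|^2$. This proves the first bound in (14).

We can now write $\Pi(Y)=e^{2\Xi}$ with $\Xi$ skew-symmetric and $\Xi=O(\epsilon)$. Then $Y=e^{2\Xi}S$, where $S$ is symmetric with eigenvalues $\sigma(Y)$. Taking symmetric parts gives

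$$X+\epsilon H_s=S+\Xi S-S\Xi+O(\epsilon^2)=e^{\Xi}Se^{-\Xi}+O(\epsilon^2).$$

By the Hoffman–Wielandt inequality, the ordered eigenvalue vector of a symmetric matrix is 1-Lipschitz in the Frobenius norm. This proves the second bound.

In particular, along any line in direction $H$, the continuous function $g$ has Dini derivatives at most $\|H\|/\sqrt2$ wherever it is positive. If $g(X)=0$, apply this from the last zero of $g$ on the segment from $X$ to $Y$. $\square$

### C.2 Completing the Proof

Let $\rho(X,Y)=\mathbb E\|\mathcal R(X)-\mathcal R(Y)\|$, which satisfies the triangle inequality. It suffices to show that

$$\rho'(X;H):=\limsup_{\epsilon\downarrow0}\frac{\rho(X,X+\epsilon H)}{\epsilon}\le c_d$$

for every $X$ and every $H$ with $\|H\|=1$. Indeed, $\tau\mapsto\rho(X,X+\tau H)$ is then continuous with upper Dini derivative at most $c_d$ everywhere, which implies (2).

Let $Y=X+\epsilon H$. Both points use $\Pi$ with probability $\min(\phi(X),\phi(Y))$. Both use $\Psi$ with probability $1-\max(\phi(X),\phi(Y))$. They use different modules with probability $|\phi(Y)-\phi(X)|$. When $g(X)>0$, (14) and the continuity of $\Psi$ therefore give

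$$\rho'(X;H)\le\frac{\phi(X)}{g(X)}\|H_a\|+\big(1-\phi(X)\big)L+\ell\;\mathbb E\|\Psi(X)-\Pi(X)\|. \tag{15}$$

Here $L$ bounds the expected stretch of $\Psi$, and $\ell=\limsup_{\epsilon\downarrow0}|\phi(Y)-\phi(X)|/\epsilon$. Note that $\|H_a\|^2+\|H_s\|^2=1$.

**General design.** By (4) with $\gamma=1$, we can take $L=\pi$. If $\delta(X)\ge\sqrt2$, then $\phi(X)=0$ and $\phi(Y)=O(\epsilon^2)$, because $\delta$ is 1-Lipschitz. In this case $\rho'(X;H)\le\pi$.

Otherwise let $\kappa=1-\delta(X)/\sqrt2\in(0,1]$, so that $\phi(X)=\kappa^2$. Cauchy–Schwarz gives $1-g(X)\le\delta(X)/\sqrt2$, hence $g(X)\ge\kappa$. By (14), $\ell\le\sqrt2\,\kappa\|H_s\|$. By (5),

$$\mathbb E\|\Psi(X)-\Pi(X)\|\le\sqrt{6+\tfrac{\pi^2}2(1-\kappa)^2}.$$

Substituting into (15), we obtain

$$\begin{aligned}\rho'(X;H)&\le\pi(1-\kappa^2)+\kappa\|H_a\|+\kappa\sqrt{12+\pi^2(1-\kappa)^2}\,\|H_s\|\\&\le\pi(1-\kappa^2)+\kappa\sqrt{13+\pi^2(1-\kappa)^2}\\&\le\pi+\big(\sqrt{13}\,\kappa-\pi\kappa^2\big)+\frac{\pi^2}{2\sqrt{13}}\,\kappa(1-\kappa)^2\\&\le\pi+\frac{13}{4\pi}+\frac{2\pi^2}{27\sqrt{13}}<4.38.\end{aligned}$$

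**Design for 3D.** Now $L=0$, and the value of $\Psi$ is at expected distance $\mu_3$ from every fixed rotation. If $g(X)>0$, then $\phi(X)\le g(X)$, and (14) gives $\ell\le\|H_s\|/\sqrt2$. By (15) and Proposition 1,

$$\rho'(X;H)\le\|H_a\|+\frac{\mu_3}{\sqrt2}\|H_s\|\le\sqrt{1+\frac{\mu_3^2}2}=\sqrt{1+\frac{256}{9\pi^2}}.$$

If $g(X)=0$, then $\rho(X,Y)=\phi(Y)\mu_3\le\epsilon\mu_3/\sqrt2$ by the last claim of Lemma 4, and the same bound holds. $\square$

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 1

Take $\alpha=1$ and zero input translations. Consider a star with center $0$ and $m$ leaves, with $w_0=0$ and $w_i=w_{0i}=1/m$. Give the leaves independent Haar rotations $V_i$ as inputs.

Placing the zero matrix at the center and keeping the leaves at their inputs costs $\sqrt d$. By the triangle inequality, a rigid solution with rotation $R$ at the center costs at least $\frac1m\sum_i\|R-V_i\|$. These averages are 1-Lipschitz functions of $R$ on a compact set. By the law of large numbers, they almost surely converge uniformly to $\mu_d$. Hence $\Gamma_d\ge\mu_d/\sqrt d$.

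For $d=3$, the rotation angle $\theta$ of $V$ has density $\frac2\pi\sin^2(\theta/2)$ on $[0,\pi]$, and $\|V-I\|=2\sqrt2\sin(\theta/2)$. Integration gives $\mu_3=16\sqrt2/(3\pi)$.

For $d\ge3$, let $x=\mathrm{tr}(V)/d$. Orthogonality of characters gives $\mathbb Ex=0$ and $\mathbb Ex^2=1/d^2$. Since $\|V-I\|=\sqrt{2d(1-x)}$ and $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[-1,1]$, the bound on $\mu_d$ follows. $\square$

### D.2 Proof of Proposition 2

Again take $\alpha=1$ and zero input translations. The four diagonal rotations $D_0=I$, $D_1=\mathrm{diag}(1,-1,-1)$, $D_2$, $D_3$ span a tetrahedron in the space of diagonal matrices. Its interior contains $\mathrm{diag}(a,0,0)$ for $|a|<1$.

The graph has four anchors with inputs $D_l$, and a path on $m=n-4$ further vertices. The path has unit edge weights and zero vertex weights. We choose the remaining weights so that the minimizer on the path is

$$X_k=\mathrm{diag}\Big(\frac14+\frac k{4m},\ \frac{(-1)^k}{m^2},\ \frac{(-1)^k}{m^2}\Big),\qquad1\le k\le m.$$

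Let $\nabla_k$ be the gradient of $\sum_j\|X_{j+1}-X_j\|$ with respect to $X_k$. It is diagonal and nonzero. Its norm is 1 at the two ends and at most $16\sqrt2/m$ elsewhere. There is an absolute constant $r>0$ such that, for all large $m$,

$$X_k+r\frac{\nabla_k}{\|\nabla_k\|}=\sum_l\lambda_{kl}D_l,\qquad\lambda_{kl}>0,\qquad\sum_l\lambda_{kl}=1.$$

Join vertex $k$ to anchor $l$ with weight $\lambda_{kl}\|\nabla_k\|\,\|D_l-X_k\|/r$. The four new edges at $k$ contribute the gradient $-\nabla_k$, and all new weights sum to $O(1)$.

Give each anchor a vertex weight larger than its total edge weight. Every minimizer then keeps the anchors at their inputs. With the anchors fixed, $f$ is strictly convex, since for each path vertex it contains a positive combination of distances to four non-collinear points. Its gradient vanishes at $(X_k)$ with zero translations. This point is therefore the unique minimizer, and its cost is $O(1)$.

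On the other hand, $g(X_k)=m^{-2}>0$, and $\Pi(X_k)$ alternates between $D_1$ and $D_0$. The projected path costs $2\sqrt2\,(m-1)$. $\square$

### D.3 Proof of Proposition 3

Let $V=e^{i\theta}I$ and $W=\Psi(V)$ for $0\le\theta\le2\pi$. The loop $W$ is contractible in $U(d)$, so $\det W$ has winding number zero. Thus $\int\mathrm{tr}(W^*\dot W)=0$, whereas $\int\mathrm{tr}(V^*\dot V)=2\pi id$. Subtracting and integrating by parts gives

$$2\pi d=\Big|\int_0^{2\pi}\mathrm{tr}\big((W-V)^*\dot W-\dot V^*(W-V)\big)\,d\theta\Big|\le\int_0^{2\pi}\|W-V\|\big(\|\dot W\|+\sqrt d\big)\,d\theta.$$

Fatou's lemma, applied to difference quotients, gives $\mathbb E\int\|\dot W\|^2\le2\pi L^2d$. Taking expectations and applying Cauchy–Schwarz yields $d\le\eta(L+1)\sqrt d$. $\square$
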